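# A Short Proof of Strong Convergence for the General Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Eslamian and Latif that their viscosity algorithm for a consistent general split feasibility problem in Hilbert spaces converges strongly, under their conditions on the parameters. The proof consists of one inequality and one weak limit. It needs no preliminary bound on the iterates, no demiclosedness principle, no lemma on real sequences, and no division into cases.

## 1. Introduction

Consider a bounded linear operator $A:H\to K$ between real Hilbert spaces, together with nonempty closed convex sets $C_i\subset H$ and $Q_i\subset K$.

(a) The *split feasibility problem* (SFP) involves one pair of sets $C,Q$ and asks for a point $x\in C$ with $Ax\in Q$.

(b) The *multiple-set split feasibility problem* (MSSFP) imposes finitely many such constraints at once.

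(c) The *general split feasibility problem* (GSFP) imposes countably many, so that its solution set is
$$
\Omega=\{x\in H:\ x\in C_i \text{ and } Ax\in Q_i \text{ for all } i\ge 1\}. \tag{1}
$$

The SFP goes back to Censor and Elfving [1], and the MSSFP to Censor et al. [2]. Byrne [3] proposed the CQ algorithm for the SFP, and Xu [4] studied it in infinite dimensions. Eslamian and Latif [5] introduced the GSFP and combined CQ steps with the viscosity method of Moudafi [6]. Their main result [5, Theorem 6] is the strong convergence of the resulting algorithm.

The proof in [5] first bounds the iterates and then treats two cases, according to whether their distance from the expected limit is eventually monotone. It relies on an inequality for countable convex combinations, the nonexpansiveness of the CQ operators, the description of their fixed points, and the demiclosedness principle. It also uses two lemmas on real sequences, due to Xu [7] and Maingé [8].

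Proofs of this kind have been streamlined in several ways. Saejung and Yotkaew [9] and He and Yang [10] gave lemmas on real sequences that absorb the two cases. This is the shortest route previously known to us, but one still bounds the iterates first, and the case analysis moves into the proof of the lemma. Hirstoaga [11] and Aoyama and Kohsaka [12] proved general convergence theorems for sequences of quasinonexpansive operators. To use these, one must verify their operator hypotheses, and the convergence argument remains inside the cited theorem. Recently, Barros et al. [13] treated Halpern's iteration for finitely many sets in $\mathbb R^n$ by means of another lemma on real sequences.

In this paper, we prove the full theorem of [5] without any of these tools. We show that every sufficiently late step either shrinks the squared error by an explicit factor or ends close to the limit. At a step where the error does not shrink by that factor, a single inequality both bounds the new iterate and shows that it is nearly feasible. The separate boundedness argument therefore disappears, and convergence follows by multiplying the factors. The earlier ideas on which the proof draws are credited in Remark 4.

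## 2. Preliminaries

We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies
$$
\langle x-P_Cx,\ z-P_Cx\rangle\le 0\qquad (z\in C). \tag{2}
$$
Besides this and Banach's contraction principle, we use three textbook facts (see [14]): bounded sequences in a Hilbert space have weakly convergent subsequences, closed convex sets are weakly closed, and bounded linear operators preserve weak convergence. If $A=0$, we read $2/\|A\|^2$ as $\infty$.

Our only lemma is the standard estimate for one CQ step (compare [3]).

**Lemma 1.** *Let $C\subset H$ and $Q\subset K$ be closed and convex, and let $z\in C$ satisfy $Az\in Q$. For $x\in H$ and $\lambda>0$, put $q=P_QAx$ and $y=P_C(x-\lambda A^*(Ax-q))$. Then*
$$
\|y-z\|^2\le\|x-z\|^2-\lambda(2-\lambda\|A\|^2)\|Ax-q\|^2. \tag{3}
$$

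*Proof.* Put $g=Ax-q$. By (2), $\langle x-z,A^*g\rangle=\|g\|^2+\langle q-Az,g\rangle\ge\|g\|^2$. Since $P_C$ is nonexpansive and fixes $z$,
$$
\|y-z\|^2\le\|x-z-\lambda A^*g\|^2\le\|x-z\|^2-2\lambda\|g\|^2+\lambda^2\|A\|^2\|g\|^2. \qquad\square
$$

## 3. Main Result

The following is [5, Theorem 6]. The nonnegativity of the weights, tacit there, is made explicit.

**Theorem 2.** *Let $A:H\to K$ be a bounded linear operator between real Hilbert spaces, and let $C_i\subset H$ and $Q_i\subset K$ $(i\ge1)$ be closed convex sets for which the set $\Omega$ in (1) is nonempty. Let $f:H\to H$ be a contraction with constant $k\in[0,1)$. Starting from any $x_0\in H$, define*
$$
x_{n+1}=\alpha_nx_n+\beta_nf(x_n)+\sum_{i=1}^\infty\gamma_{n,i}P_{C_i}\big(I-\lambda_{n,i}A^*(I-P_{Q_i})A\big)x_n, \tag{4}
$$
*with nonnegative weights satisfying $\alpha_n+\beta_n+\sum_i\gamma_{n,i}=1$. Suppose that*

(i) *$\beta_n\to0$ and $\sum_n\beta_n=\infty$;*

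(ii) *$\liminf_n\alpha_n\gamma_{n,i}>0$ for every $i$;*

(iii) *$\lambda_{n,i}\in(0,2/\|A\|^2)$, and $0<\liminf_n\lambda_{n,i}\le\limsup_n\lambda_{n,i}<2/\|A\|^2$ for every $i$.*

*Then $x_n\to x^\star$, the unique point with $x^\star=P_\Omega f(x^\star)$.*

*Proof.* The set $\Omega$ is closed and convex by (1), and the contraction $P_\Omega f$ has a unique fixed point $x^\star$. Put
$$
v=f(x^\star)-x^\star,\qquad c=1-k,\qquad a_n=\|x_n-x^\star\|^2.
$$
Let $y_{n,i}\in C_i$ be the point with weight $\gamma_{n,i}$ in (4), let $q_{n,i}=P_{Q_i}Ax_n\in Q_i$, and let $\mu_{n,i}=\lambda_{n,i}(2-\lambda_{n,i}\|A\|^2)>0$. By (3), both $\|y_{n,i}-x^\star\|^2$ and $\mu_{n,i}\|Ax_n-q_{n,i}\|^2$ are at most $a_n$. Hence the series over $i$ in (4) and below converge absolutely.

First, we estimate one step. We have
$$
\begin{aligned}
2\langle x_n-x^\star,\,x_{n+1}-x^\star\rangle&=a_n+a_{n+1}-\|x_n-x_{n+1}\|^2,\\
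2\langle y_{n,i}-x^\star,\,x_{n+1}-x^\star\rangle&\le a_n+a_{n+1}-\|y_{n,i}-x_{n+1}\|^2-\mu_{n,i}\|Ax_n-q_{n,i}\|^2,\\
2\langle f(x_n)-x^\star,\,x_{n+1}-x^\star\rangle&\le k(a_n+a_{n+1})+2\langle v,x_{n+1}-x^\star\rangle.
\end{aligned}
$$
The first two lines come from $2\langle s,t\rangle=\|s\|^2+\|t\|^2-\|s-t\|^2$ and (3). The third comes from $\|f(x_n)-f(x^\star)\|\le k\sqrt{a_n}$ and $2\sqrt{a_na_{n+1}}\le a_n+a_{n+1}$. Add the lines with the weights $\alpha_n$, $\gamma_{n,i}$, and $\beta_n$, respectively. The left sides sum to $2a_{n+1}$ by (4), and $a_n+a_{n+1}$ receives the total coefficient $1-c\beta_n$. Rearranging gives
$$
a_{n+1}-(1-c\beta_n)a_n+D_n\le\beta_n\big(2\langle v,x_{n+1}-x^\star\rangle-c\,a_{n+1}\big), \tag{5}
$$
where
$$
D_n=\alpha_n\|x_n-x_{n+1}\|^2+\sum_{i=1}^\infty\gamma_{n,i}\big(\|y_{n,i}-x_{n+1}\|^2+\mu_{n,i}\|Ax_n-q_{n,i}\|^2\big)\ge0.
$$

Next, we fix $\varepsilon>0$ and claim that
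$$
a_{n+1}\le\max\{\varepsilon,\ (1-c\beta_n)a_n\}\quad\text{for all sufficiently large } n. \tag{6}
$$
Suppose that the inequality fails for all $n$ in an infinite set $J$. For $n\in J$, the left side of (5) strictly exceeds $D_n\ge0$. The right side is therefore positive, and so
$$
c\,\varepsilon<c\,\|x_{n+1}-x^\star\|^2<2\langle v,x_{n+1}-x^\star\rangle\qquad(n\in J). \tag{7}
$$
In particular, $\|x_{n+1}-x^\star\|<2\|v\|/c$ on $J$. Since $\beta_n\to0$, the right side of (5) tends to $0$ along $J$, and hence so does $D_n$. Shrinking $J$, we may also assume that $x_{n+1}\rightharpoonup w$ along $J$.

Fix $i$. By (ii) and (iii), each of $\alpha_n$, $\gamma_{n,i}$, and $\mu_{n,i}$ has a positive lower limit. Thus $D_n\to0$ gives
$$
x_n-x_{n+1}\to0,\qquad y_{n,i}-x_{n+1}\to0,\qquad Ax_n-q_{n,i}\to0\qquad\text{along } J. \tag{8}
$$
It follows that $y_{n,i}\rightharpoonup w$ and $q_{n,i}\rightharpoonup Aw$ along $J$, whence $w\in C_i$ and $Aw\in Q_i$. As $i$ was arbitrary, $w\in\Omega$. Passing to the limit in (7) and applying (2) to $x^\star=P_\Omega f(x^\star)$, we get
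$$
0<c\,\varepsilon\le2\langle v,w-x^\star\rangle\le0.
$$
This contradiction proves (6).

Finally, let (6) hold for $n\ge N$. Since $0\le1-c\beta_n\le1$, induction gives
$$
a_n\le\max\Big\{\varepsilon,\ a_N\prod_{j=N}^{n-1}(1-c\beta_j)\Big\}\qquad(n\ge N).
$$
The product tends to $0$ because $\sum_j\beta_j=\infty$. Hence $\limsup_na_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to x^\star$. $\square$

The result for the MSSFP [5, Theorem 7] follows in the same way.

**Theorem 3.** *Let $A:H\to K$ be as above, and let $C_1,\dots,C_m\subset H$ and $Q_1,\dots,Q_m\subset K$ be closed convex sets whose MSSFP has a nonempty solution set $\Omega$. For $u,x_0\in H$, define*
$$
x_{n+1}=\alpha_nx_n+\beta_nu+\sum_{i=1}^m\gamma_{n,i}P_{C_i}\big(I-\lambda_{n,i}A^*(I-P_{Q_i})A\big)x_n, \tag{9}
$$
*with nonnegative weights of sum $1$. If* (i)–(iii) *hold with $1\le i\le m$, then $x_n\to P_\Omega u$.*

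*Proof.* In the preceding proof, take $f\equiv u$ and let $i$ range over $\{1,\dots,m\}$. $\square$

**Remark 4.** Several ingredients of the proof are borrowed.

- Attending only to the steps where $a_{n+1}>a_n$ is Maingé's idea [8].
- Forcing a decrease outside a small ball about the limit is an older device; see, for example, Fukushima [15].
- An inequality like (7) is the usual way to prove convergence of the implicit viscosity scheme [6, 16].
- The term containing $f(x_n)$ is estimated as in [5, 16].

Our contribution is the arrangement (5)–(6). We compare $a_{n+1}$ with $(1-c\beta_n)a_n$ rather than with $a_n$, and we keep the term $-c\,a_{n+1}$ on the right of (5). The first choice removes the two cases and the lemmas on real sequences, and the second removes the need to bound the iterates beforehand. Since $D_n$ measures distances to points of $C_i$ and $Q_i$ themselves, neither demiclosedness nor a limit of the step sizes is needed.
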